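# The critical depth of Momentum ResNets with bounded weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how deep a Momentum ResNet must be when its weights are bounded. The model is $\ddot x+\dot x=w\,\sigma(\langle a,x\rangle+b)$ in $\mathbb R^d$, with one ReLU neuron, zero initial velocity, $|w||a|\le K$, and an affine readout with $m\le d$ outputs. For $K\le 1/4$, no depth gives universal approximation. For $K>1/4$, one fixed depth serves every target and every accuracy. The critical depth is exactly the $m$-th term of the sequence

$$T_0=0,\qquad T_{k+1}=T_k+\int_0^{1/(1-e^{-T_k})}\frac{dq}{q^2-q+K}.$$

Above $T_m$, the networks approximate every continuous function uniformly and interpolate every finite data set. Below $T_m$, both $L^2$ approximation and interpolation fail. The lower bound comes from a sharp count of the memory states that momentum can supply. We also find the critical budget under weight decay.

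## 1. Introduction

### 1.1 Objectives

Momentum allows the trajectories of a Neural ODE to cross, which removes the topological restrictions of first-order flows. Ruiz-Balet, Affili and Zuazua [13] proved exact interpolation and $L^2$ approximation, for $d\ge2$, for the Momentum ResNet

$$\ddot x+\dot x=w(t)\,\sigma(\langle a(t),x\rangle+b(t)),\qquad \dot x(0)=0. \tag{1.1}$$

Here $\sigma(s)=\max\{s,0\}$, and the controls are $w,a\in L^\infty((0,T);\mathbb R^d)$ and $b\in L^\infty((0,T);\mathbb R)$. They regard (1.1) as a model with memory, and study it alongside a Neural ODE with explicit memory states.

Their results put no bound on the controls. Yet their phase-plane analysis distinguishes an overdamped and an oscillatory regime, separated by the weight $1/4$. This suggests the following question.

*If the weights are bounded, how much memory does momentum provide, and how much depth does universality require?*

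We answer both parts with exact constants, in every dimension.

### 1.2 Context and notation

We write $X_t(x)$ for the position at time $t$ of the solution of (1.1) starting from $x$. A control has *gain at most $K$* if $|w(t)||a(t)|\le K$ almost everywhere. This bounds the Lipschitz constant of the residual block. As in the experiments of [13], the flow is followed by a readout: a *network of depth $T$* is a map

$$\Phi(x)=PX_T(x)+c,\qquad P\in\mathbb R^{m\times d},\quad c\in\mathbb R^m.$$

Throughout, $1\le m\le d$, the set $\Omega\subset\mathbb R^d$ is nonempty, bounded and open, and $e_j$ denotes a coordinate vector. If $f(t,x)$ is the right-hand side of (1.1), then

$$\dot X_t=\int_0^te^{s-t}f(s,X_s)\,ds,\qquad X_t=x+\int_0^t(1-e^{s-t})f(s,X_s)\,ds. \tag{1.2}$$

Gronwall's inequality gives

$$\operatorname{Lip}X_T\le \exp\int_0^T|w||a|\,dt. \tag{1.3}$$

The limitations of first-order flows, and their removal by extra states, are studied in [6, 16]. With general vector fields, $m$ extra states suffice for $m$ outputs [8, Theorem 2.12]. Residual blocks with small Lipschitz constant are invertible [3] and inherit these limitations [11].

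### 1.3 Momentum ResNets with bounded gain

Momentum ResNets were introduced by Sander, Ablin, Blondel and Peyré [14]. They observed that a linear restoring force can send all trajectories to one point, and represented diagonalizable linear maps up to a scalar factor.

The closest threshold result we know is due to Kuehn and Kuntz [10], for neural delay equations. They show that universality fails when the product of the Lipschitz constant and the delay is small enough. When it is large enough, general vector fields can represent Lipschitz targets. These are separate sufficient conditions. For (1.1), we obtain matching conditions with a single neuron.

For $K>1/4$, set

$$\bar q(\tau)=\frac1{1-e^{-\tau}},\qquad H_K(q)=\int_0^q\frac{ds}{s^2-s+K},\qquad h(\tau)=\tau+H_K(\bar q(\tau)),$$

with $\bar q(0)=\infty$. We write $H$ for $H_K$ when $K$ is fixed. The *critical depths* $T_k=T_k(K)$ are

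$$T_0=0,\qquad T_{k+1}=h(T_k). \tag{1.4}$$

For $K\le1/4$, we put $T_k=\infty$ for all $k\ge1$.

### 1.4 Momentum as memory

The velocity has $d$ components, so one might expect it to be worth $d$ memory states. With bounded gain, these states become available one at a time, at the depths $T_1,\dots,T_d$. If $T<T_{k+1}$, the input can be recovered from the current position and at most $k$ scalar measurements of past positions.

Several of our tools are classical. Overdamped second-order systems are known to behave like first-order ones; see [1]. The Riccati identity we use comes from disconjugacy theory [5], and the Borsuk–Ulam theorem has been used to bound the width of networks [7]; see also [4]. Our count under weight decay is a form of Bargmann's bound [2, 15]. The main new estimate is the sharp count under a pointwise bound, Lemma B.3(b).

### 1.5 Organization of the paper

- Section 2 states the approximation results and describes the dynamics behind them.
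- Section 3 states the memory bound and deduces the negative results.
- Section 4 gives examples, and Section 5 lists what remains open.
- Appendix A contains the constructions, and Appendix B proves the memory bound.

## 2. The critical depth

**Interpolation and universal approximation.** The two properties have the same threshold.

**Theorem 2.1.** *Let $K,T>0$, and consider the networks of depth $T$ and gain at most $K$.*

*(i) Suppose $T>T_m$. For every $F\in C(\overline\Omega;\mathbb R^m)$, all $x_1,\dots,x_N\in\overline\Omega$ and every $\epsilon>0$, some network satisfies*

$$\sup_{\overline\Omega}|\Phi-F|\le\epsilon,\qquad \Phi(x_l)=F(x_l)\quad(l=1,\dots,N).$$

*(ii) Suppose $T<T_m$. Let $F\in L^2(\Omega;\mathbb R^m)$ be constant on some ball in $\Omega$, and assume that no function $\langle e,F\rangle$ with $e\neq0$ is constant almost everywhere. Then $F$ is at positive $L^2$ distance from the set of networks. Moreover, some finite data set in $\Omega$ with labels in $\{0,e_1,\dots,e_m\}$ is interpolated by no network.*

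Part (ii) covers every classifier with $m+1$ affinely independent labels whose classes have nonempty interior. The threshold does not depend on $d$ or $\Omega$.

**Remark 2.2 (Size of the controls).** In (i), the controls $w,a$ are piecewise constant. All of $w,a,b$ are bounded independently of $F$, $\epsilon$ and the sample. Only the readout and the number of switches grow. By (1.3), the readout cannot stay bounded for all targets.

**Remark 2.3 (The momentum parameter).** For $\varepsilon\ddot x+\dot x=f$, the substitution $t=\varepsilon s$ gives the critical depth $\varepsilon T_m(\varepsilon K)$. It is finite exactly when $4\varepsilon K>1$.

**Other constraints.** The same method treats an integral bound and wider layers.

**Theorem 2.4.**

*(a) Replace the gain bound by $\int_0^T|w||a|\,dt\le B$. The conclusion of Theorem 2.1(i) holds if $B>m/(1-e^{-T})$, and that of (ii) holds if $B<m/(1-e^{-T})$.*

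*(b) Replace the neuron by a layer $W(t)\sigma(A(t)x+b(t))$ of $n$ neurons, with $\|W\|\|A\|\le K$ in operator norm. If $m=nk$ for an integer $k$, then Theorem 2.1 holds with $T_k$ in place of $T_m$.*

Since $\sigma$ is homogeneous, $|w|$ and $|a|$ can be balanced without changing the flow. The critical value of the weight-decay penalty $\|w\|_{L^2}^2+\|a\|_{L^2}^2$ is therefore $2m/(1-e^{-T})$.

**Approximation without a readout.** Additional depth can replace the readout.

**Corollary 2.5.** *The maps $X_T$, over all depths and all controls of gain at most $K$, are dense in $C(\overline\Omega;\mathbb R^d)$ if and only if $K>1/4$. In that case, a Hölder target is approximated within $\epsilon$ at depth $O(\log(1/\epsilon))$, and this order cannot be improved in general.*

### 2.1 Dynamical features

Consider one coordinate under a restoring force, $\ddot y+\dot y=-vy$. While $y\neq0$, its contraction rate $q=-\dot y/y$ satisfies

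$$\dot q=q^2-q+v. \tag{2.1}$$

Three regimes matter.

1. **Free motion, $v=0$.** Here $y(t+\tau)=y(t)\big(1-q(t)/\bar q(\tau)\big)$. Thus $y$ vanishes after a time $\tau>0$ exactly when $q(t)=\bar q(\tau)$.
2. **Overdamping, $v\le1/4$.** Starting from rest, $q$ never exceeds $1/2$, and $y$ never vanishes.
3. **Oscillation, $v=K>1/4$.** Starting from rest, the rate reaches the value $q$ after a time $H(q)$. The coordinate vanishes after a time $H(\infty)$.

So a coordinate at rest is sent to zero by a push of duration $H(\bar q(\tau))$ followed by free motion of duration $\tau$. The total time is $h(\tau)$. During the free motion, the neuron can push another coordinate. Iterating gives (1.4).

### 2.2 Ideas of the proofs

The construction has two stages.

1. With very small weights, write a small multiple of the target into $m$ velocity coordinates.
2. Erase the corresponding position coordinates as above. This takes time $T_m$ and leaves only the contribution of the velocities, which the readout amplifies.

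The harder part is to show that no control is faster. The neuron could rotate, divide its effort among directions, or act differently on different inputs. We compare every control with a matrix version of (2.1). Whenever an eigenvalue reaches the barrier $\bar q$, we record one coordinate of the position and reset that eigenvalue to zero. A solution of Abel's equation $\Lambda\circ h=\Lambda+1$ then gives the sharp bound on the number of resets.

## 3. The memory of a Momentum ResNet

### 3.1 Counting memory states

A *snapshot* at time $t_i$ is a function $G_i(x)=\langle\nu_i,X_{t_i}(x)\rangle$, where $\nu_i$ is a unit vector. The time and the vector may depend on the control, but not on $x$.

**Theorem 3.1.** *Let $k\ge0$ and $T<T_{k+1}$. There is $\kappa=\kappa(K,T,k)>0$ such that every control of gain at most $K$ admits at most $k$ snapshots with the following property. If $t\in[0,T]$ and $G_i(x)=G_i(x')$ whenever $t_i\le t$, then*

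$$|X_t(x)-X_t(x')|\ge\kappa|x-x'|. \tag{3.1}$$

*Conversely, if $1\le k\le d$ and $T\ge T_k$, there is a control of gain at most $K$ for which no continuous $G:\mathbb R^d\to\mathbb R^{k-1}$ makes $(X_T,G)$ injective.*

By the first part, the velocity is a function of time, the current position and the snapshots already taken. In this sense, (1.1) is a first-order system with $k$ memory states, each written once. For $k=0$, the map $X_T$ is bi-Lipschitz, hence a homeomorphism of $\mathbb R^d$ by invariance of domain.

The proof is in Appendix B. There we also obtain (3.1), with at most $m-1$ snapshots and a uniform $\kappa$, below each threshold of Theorem 2.4.

### 3.2 Each output needs a memory state

*Proof of Theorem 2.1(ii) and of the negative parts of Theorem 2.4.* Fix a closed ball $D\subset\Omega$ of radius $\rho$ on which $F$ is constant. For the interpolation statement, any closed ball in $\Omega$ will do. By (1.2), all admissible maps $X_T$ have a common Lipschitz constant $L$.

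Given a network, collect its snapshots into a continuous map $G:\mathbb R^d\to\mathbb R^{m-1}$, adding zero components if needed. Let $s=\min_{|e|=1}|P^{\mathsf T}e|$, and let $e$ attain the minimum. Then

$$\operatorname{Lip}\langle e,\Phi\rangle\le sL. \tag{3.2}$$

Suppose $s>0$. Let $\Pi$ be the orthogonal projection onto $(\ker P)^\perp$, and put $Y=\Pi X_T$. Then

$$|\Phi(x)-\Phi(x')|\ge s\,|Y(x)-Y(x')|. \tag{3.3}$$

The map $(G,(I-\Pi)X_T)$ takes values in a space of dimension $(m-1)+(d-m)=d-1$. By the Borsuk–Ulam theorem, it agrees at two antipodal points $x_\pm\in\partial D$. Now (3.1) gives $|Y(x_+)-Y(x_-)|\ge2\kappa\rho$. With $r=\kappa\rho/(2L)$, it follows from (3.3) that

$$|\Phi(x)-\Phi(x')|\ge s\kappa\rho\qquad\text{if }|x-x_+|\le r,\ |x'-x_-|\le r. \tag{3.4}$$

**Approximation.** By (3.4), there is $c_0>0$, independent of the network, such that

$$\iint_{D\times D}|\Phi(x)-\Phi(x')|^2\,dx\,dx'\ge c_0s^2.$$

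This also holds when $s=0$. If a sequence of networks converges to $F$ in $L^2$, the left side tends to zero, and hence $s\to0$. Along a subsequence, the vectors $e$ converge to a unit vector $e_*$. By (3.2), $\langle e_*,F\rangle$ is constant almost everywhere, a contradiction.

**Interpolation.** Give the label $0$ to a finite $r$-net of $D$, and the labels $e_1,\dots,e_m$ to $m$ other points of $\Omega$. An interpolating network must have $P$ surjective, so $s>0$. Then (3.4) contradicts the vanishing of $\Phi$ on the net. ∎

## 4. Examples

### 4.1 Values of the critical depth

With $\omega=\sqrt{K-1/4}$, the recursion reads

$$T_{k+1}=T_k+\frac1\omega\left(\arctan\frac1{2\omega}+\arctan\frac{\coth(T_k/2)}{2\omega}\right).$$

As $K\downarrow1/4$, we have $T_k\sim k\pi/\omega$. Each memory state then costs half a period of the damped oscillator. For $K=1/2$,

$$T_{k+1}=T_k+\pi+2\arctan e^{-T_k},\qquad T_1=\tfrac{3\pi}2,\quad T_2\approx7.87,\quad T_3\approx11.01.$$

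### 4.2 Learning a disc

In the simulations of [13], a Momentum ResNet learns a closed decision boundary. The continuous model has an exact criterion for this.

**Corollary 4.1.** *Let $m=1$. There is a network of depth $T$ and gain at most $K$ for which $\{\Phi>0\}\subset\mathbb R^d$ has a bounded component if and only if $T>T_1$.*

*Proof.* If $T>T_1$, approximate a function equal to $1$ at the centre of a ball and to $-1$ on its boundary.

If $T\le T_1$, then $X_t$ is a homeomorphism for every $t<T$. Hence, on the closure of any bounded open set, $PX_t+c$ attains its maximum on the boundary. This property passes to the limit $t\uparrow T$. It excludes a bounded component of $\{\Phi>0\}$, on whose boundary $\Phi$ would vanish. ∎

For example, $T_1(0.32)\approx10.03$. At the depth $T=10$ used in [13], a closed boundary therefore needs gain above $0.32$. The negative results hold for every nondecreasing Lipschitz activation, including the sigmoid used there, with the gain measured by $|w||a|\operatorname{Lip}\sigma$.

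## 5. Conclusion

Under a bound on the weights, momentum supplies no memory at or below critical damping. Above it, the $k$-th memory state becomes available at depth $T_k$. Universality with $m$ outputs sets in with the $m$-th state.

We have not settled the endpoint cases of Theorems 2.1 and 2.4, except that Corollary 4.1 excludes uniform approximation for $m=1$ and $T=T_1$. We also leave open the exact threshold for $n$ neurons when $n$ does not divide $m$, and the corresponding question for networks with finitely many layers.

## Appendix A. Proofs: the constructions

An *erasing schedule* for $m$ coordinates consists of a time $t_0\ge0$, disjoint intervals $J_1,\dots,J_m\subset(t_0,T)$, and gains $K_j>1/4$ such that

$$|J_j|=H_{K_j}\big(\bar q(T-\sup J_j)\big). \tag{A.1}$$

If $T\ge T_m$, then by (1.4) one such schedule is

$$t_0=T-T_m,\qquad J_j=(T-T_j,\,T-T_{j-1}),\qquad K_j=K. \tag{A.2}$$

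**Lemma A.1.** *Fix an erasing schedule and a bounded set of states $(x(t_0),\dot x(t_0))$. There are a vector $z_*$, numbers $\beta_j\neq0$, and a control on $(t_0,T)$ with $|w||a|=\sum_jK_j\mathbf 1_{J_j}$, such that all these states satisfy*

$$x^{(j)}(T)=z_*^{(j)}+\beta_j\,\dot x^{(j)}(t_0),\qquad j=1,\dots,m.$$

*The other coordinates move freely.*

*Proof.* For $R>0$, let $z$ solve

$$\ddot z+\dot z=-R\sum_jK_j\mathbf 1_{J_j}e_j,\qquad z(t_0)=\dot z(t_0)=0.$$

On $J_j$, take $w=-K_je_j$, $a=e_j$ and $b=R-z^{(j)}(t)$. Elsewhere, take zero controls. As long as $|x-z|\le R$, the difference $y=x-z$ satisfies

$$\ddot y^{(j)}+\dot y^{(j)}=-K_j\mathbf 1_{J_j}\,y^{(j)},\qquad j\le m,$$

and its other coordinates move freely. This linear system and its initial data do not involve $R$. For large $R$, it therefore holds up to time $T$ for all the given states.

By Section 2.1 and (A.1), the solution of the $j$-th equation with data $(1,0)$ at $t_0$ vanishes at $T$. Let $\beta_j$ be the value at $T$ of the solution with data $(0,1)$. Their Wronskian does not vanish, so $\beta_j\ne0$. Take $z_*=z(T)$. ∎

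### A.1 Proof of Theorem 2.1(i) and of the positive parts of Theorem 2.4

Fix an erasing schedule with $t_0>0$. Below, $C$ depends only on the schedule and $\Omega$.

**1. Writing into the velocity.** Consider a shallow network

$$g(x)=\sum_ic_i\,\sigma(\langle a_i,x\rangle+b_i),\qquad c_i\in\mathbb R^m,$$

normalized so that $|a_i|+|b_i|\le1$. Such finite sums are dense in $C(\overline\Omega;\mathbb R^m)$ [12]. Choose positive numbers $\gamma_i\ge|c_i|$, and put $\Gamma=\sum_i\gamma_i$. Partition $(0,t_0)$ into intervals $I_i$ with

$$\int_{I_i}e^{s-t_0}\,ds=(1-e^{-t_0})\frac{\gamma_i}{\Gamma}.$$

The numbers $\beta_j$ depend only on the schedule. Let $\tilde c_i=\sum_{j\le m}\beta_j^{-1}c_i^{(j)}e_j\in\mathbb R^d$. For $0<\eta\le1/\Gamma$, use on $I_i$ the controls

$$a=a_i,\qquad b=b_i,\qquad w=\frac{\eta\,\Gamma}{(1-e^{-t_0})\gamma_i}\,\tilde c_i.$$

Then $|w|\le C\eta\Gamma$. By (1.2) and Gronwall's inequality,

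$$|X_t(x)-x|+|\dot X_t(x)|\le C\eta\Gamma\qquad(x\in\overline\Omega,\ t\le t_0).$$

Replacing $X_s(x)$ by $x$ in the first formula of (1.2) now gives

$$\Big|\dot X_{t_0}(x)-\eta\sum_i\tilde c_i\,\sigma(\langle a_i,x\rangle+b_i)\Big|\le C\eta^2\Gamma^2.$$

**2. Erasing the position.** The states at time $t_0$ lie in a bounded set independent of $g$ and $\eta$. Apply Lemma A.1 to this set, and let $\Phi$ consist of the first $m$ coordinates of $(X_T-z_*)/\eta$. Then

$$\sup_{\overline\Omega}|\Phi-g|\le C\eta\Gamma^2. \tag{A.3}$$

**3. Exact interpolation.** We may assume that the $x_l$ are distinct. Choose scalar shallow networks $\chi_l$ with $\chi_l(x_i)=\delta_{il}$, for instance hat functions of a linear form that separates the points. Put $M=\sup_{\overline\Omega}\sum_l|\chi_l|$ and $\epsilon'=\epsilon/(2+2M)$. Choose a shallow network $g_0$ within $\epsilon'$ of $F$, and set

$$g_y=g_0+\sum_ly_l\chi_l,\qquad y\in\mathcal B=\{y\in(\mathbb R^m)^N:\ |y_l|\le2\epsilon'\text{ for all }l\}.$$

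Apply Steps 1 and 2 to every $g_y$, with the same neurons and the same bounds $\gamma_i$. The resulting network $\Phi_y$ depends continuously on $y$. For small $\eta$, it is within $\epsilon'$ of $g_y$ for all $y\in\mathcal B$. The map

$$y\longmapsto\big(y_l+F(x_l)-\Phi_y(x_l)\big)_{l=1}^N$$

then sends $\mathcal B$ into itself, and has a fixed point by Brouwer's theorem. At that point, $\Phi_y(x_l)=F(x_l)$ for every $l$, and $|\Phi_y-F|\le(2+2M)\epsilon'=\epsilon$.

**4. Choice of the schedule.** The gain on $(0,t_0)$ tends to zero with $\eta$. Thus (A.2) proves Theorem 2.1(i). For Theorem 2.4(b), use the $k$ intervals that end the schedule of length $T_k$, and erase $n$ coordinates in each, one per neuron. On these intervals $\|W\|=K$ and $\|A\|=1$.

For Theorem 2.4(a), take $t_0=\theta$ and $J_j=(j\theta,(j+1)\theta)$, where $(m+1)\theta<T$. For fixed $q>1$, the function $K\mapsto H_K(q)$ decreases continuously from $\infty$ to $0$ on $(1/4,\infty)$. Hence (A.1) determines $K_j$. Since $s^2-s+K_j\ge K_j-1/4$,

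$$\sum_jK_j|J_j|\le m\Big(\bar q\big(T-(m+1)\theta\big)+\frac\theta4\Big).$$

As $\theta\to0$, the right side tends to $m/(1-e^{-T})<B$. Choose $\theta$ small, and then $\eta$ small. ∎

### A.2 Proof of Corollary 2.5

If $K\le1/4$, every coordinate of $X_T$ obeys the maximum principle in the proof of Corollary 4.1. So do all uniform limits, and density fails. Now let $K>1/4$.

**1. Moving the readout to the input.** Apply Steps 1 and 2 of Section A.1 with $m=d$, depth $T_d+1$ and $\eta\le1$. By homogeneity of $\sigma$, the function $(X_t-z_*)/\eta$ solves (1.1) with the same $w,a$ and the bias $(b+\langle a,z_*\rangle)/\eta$. It is therefore enough to first steer each $x\in\overline\Omega$ from rest to $(x-z_*)/\eta$ at rest.

**2. Dilation.** Fix a smooth $\chi:[0,1]\to[0,1]$ with $\chi(0)=0$, $\chi(1)=1$ and $\chi'(0)=\chi'(1)=0$. Put $y(t)=\eta^{-\chi(t/\tau)}$. For $\tau=C_K(1+\log(1/\eta))$ with $C_K$ large, we have $|\ddot y+\dot y|\le Ky$ on $[0,\tau]$.

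Take $a=e_j$, $w=y^{-1}(\ddot y+\dot y)e_j$ and $b=R>\sup_\Omega|x|$. This control multiplies $x^{(j)}+R$ by $y(t)$ and ends at rest. Use it for each coordinate in turn. The remaining translation takes unit time, with $a=0$, $b=1$ and $w=\ddot\zeta+\dot\zeta$ for a suitable path $\zeta$. The total depth is $O(1+\log(1/\eta))$, and (A.3) gives density.

**3. Hölder targets.** Extend $F$ to a periodic Hölder function. Its Fejér mean of some degree $n=\epsilon^{-O(1)}$ approximates it within $\epsilon/4$. This mean has $O(n^d)$ terms with bounded coefficients.

Each term is a function of one unit linear form, with first and second derivatives $O(n^2)$. Its piecewise linear interpolants are ReLU sums whose coefficients have total size $O(n^2)$, uniformly in the mesh. So there is $g$ within $\epsilon/2$ of $F$ with $\Gamma=O(n^{d+2})$. In (A.3), we may then take $1/\eta$ polynomial in $1/\epsilon$.

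For the lower bound, take $F(x)=|x-x_0|^{1/2}e_1$ with $x_0\in\Omega$. Comparing $x_0$ with a point at distance $9\epsilon^2$ shows that, for small $\epsilon$, an $\epsilon$-approximation has Lipschitz constant at least $1/(9\epsilon)$. By (1.3), $KT\ge\log(1/(9\epsilon))$. ∎

## Appendix B. Proofs: the memory bound

We use the force $f$ only through an inequality

$$\langle f(t,x)-f(t,x'),\,x-x'\rangle\ge-\langle V(t)(x-x'),\,x-x'\rangle, \tag{B.1}$$

where $V(t)$ is a bounded measurable family of positive semidefinite matrices, independent of $x$ and $x'$.

To obtain it for $f=W\sigma(Ax+b)$ with $n$ neurons, put $\hat W=W/\|W\|$, $\hat A=A/\|A\|$ and $\delta=x-x'$. Since $\sigma$ is nondecreasing and $1$-Lipschitz, the left side of (B.1) equals

$$\|W\|\|A\|\sum_{i=1}^n\theta_i\,(\hat W^{\mathsf T}\delta)_i(\hat A\delta)_i$$

for some $\theta_i\in[0,1]$. As $\theta\alpha\beta\ge-(\alpha-\beta)^2/4$ for $\theta\in[0,1]$, we may take

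$$V=\tfrac14\|W\|\|A\|\,(\hat W^{\mathsf T}-\hat A)^{\mathsf T}(\hat W^{\mathsf T}-\hat A).$$

If $W$ or $A$ vanishes, take $V=0$. In all cases $V$ has rank at most $n$, and

$$0\preceq V\preceq\|W\|\|A\|\,I,\qquad\operatorname{tr}V\le n\|W\|\|A\|. \tag{B.2}$$

For (1.1), this gives $\operatorname{tr}V\le|w||a|$.

### B.1 A Riccati equation with resets

Fix $S>T$. On $[0,T]$, solve the symmetric matrix equation

$$\dot Q=Q^2-Q+V,\qquad Q(0)=0,$$

until the largest eigenvalue reaches $\bar q(S-t)$. At that time, choose an orthonormal basis of the corresponding eigenspace. For each basis vector $\nu$, record the snapshot $\langle\nu,X_t\rangle$ and subtract $\bar q(S-t)\nu\nu^{\mathsf T}$ from $Q$. Call each subtraction a *reset*. Then resume the equation and repeat.

Between resets, $\frac d{dt}(e^tQ)=e^t(Q^2+V)\succeq0$. A reset replaces one eigenvalue by zero. Therefore

$$0\preceq Q(t)\preceq\bar q(S-t)\,I, \tag{B.3}$$

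and $Q$ does not blow up. Each reset lowers $\operatorname{tr}Q$ by at least $1$, while $\dot Q$ is bounded. Hence there are finitely many resets on $[0,T]$.

**Lemma B.1.** *These snapshots satisfy (3.1) with $\kappa=(e^{-T}-e^{-S})/(1-e^{-S})$.*

*Proof.* Let $\delta(t)=X_t(x)-X_t(x')$ and $E=\langle\delta,\dot\delta\rangle+\langle Q\delta,\delta\rangle$. Between resets, (B.1) gives

$$\dot E+E=|\dot\delta+Q\delta|^2+\langle\ddot\delta+\dot\delta,\delta\rangle+\langle V\delta,\delta\rangle\ge0.$$

A reset changes $E$ by $-\bar q(S-t_i)\langle\nu_i,\delta(t_i)\rangle^2$, which vanishes if $G_i(x)=G_i(x')$. Since $E(0)=0$, we have $E\ge0$ as long as the snapshots agree. By (B.3),

$$\tfrac12\tfrac d{dt}|\delta|^2\ge-\bar q(S-t)|\delta|^2.$$

The function $y(t)=e^{-t}-e^{-S}$ satisfies $\dot y=-\bar q(S-t)y$. Thus $|\delta|^2/y^2$ is nondecreasing, which proves the claim. ∎

### B.2 Abel's equation

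Let $K>1/4$. Solving Abel's equation by a limit of iterates is classical [9]. What we need in addition is inequality (B.4).

**Lemma B.2.** *There is $\Lambda\in C([0,\infty))\cap C^1((0,\infty))$ with $\Lambda(0)=0$, $\Lambda'>0$ and $\Lambda\circ h=\Lambda+1$, such that*

$$\frac{K}{q^2-q+K}\,\Lambda'(\tau+H(q))\ge\Lambda'(\tau)\qquad\text{for }\tau>0,\ 0\le q\le\bar q(\tau). \tag{B.4}$$

*In particular, $\Lambda(T_k)=k$.*

*Proof.* **1. Construction.** Since $\bar q'=-(\bar q^2-\bar q)$, we have

$$h'=\frac K{\bar q^2-\bar q+K}=\frac1{1+u},\qquad u(\tau)=\frac1{4K\sinh^2(\tau/2)}.$$

Thus $0<h'<1$ and $h''>0$. Also $h(\tau)\ge\tau+H(1)$.

Let $h^j$ be the $j$-th iterate of $h$, and put $\lambda_j=(h^j)'=\prod_{i<j}h'\circ h^i$. Because $\sum_iu(h^i(\tau))<\infty$ for $\tau>0$, the functions $\lambda_j$ decrease to a limit $\lambda$ with $0<\lambda\le1$ and

$$\lambda=h'\cdot(\lambda\circ h). \tag{B.5}$$

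By dominated convergence, for every $\tau\ge0$,

$$\int_\tau^{h(\tau)}\lambda=\lim_{j\to\infty}\big(h^{j+1}(\tau)-h^j(\tau)\big)=H(1).$$

So $\Lambda(\tau)=H(1)^{-1}\int_0^\tau\lambda$ solves Abel's equation.

**2. Log-concavity.** Put $c(\tau)=\coth(\tau/2)$ and $p_j=(\log\lambda_j)'$. From $u'=-cu$, we get $(\log h')'=(1-h')c$. Hence

$$p_0=0,\qquad p_{j+1}=(1-h')\,c+h'\cdot(p_j\circ h).$$

We claim that $0\le p_j\le c$ and $p_j'\le0$. If this holds for $j$, then $0\le p_j\circ h\le c\circ h\le c$. Therefore $0\le p_{j+1}\le c$, and

$$p_{j+1}'=(1-h')\,c'-h''\,(c-p_j\circ h)+(h')^2\,(p_j'\circ h)\le0.$$

The claim follows by induction. In the limit, $\log\lambda$ is finite, nondecreasing and concave on $(0,\infty)$. In particular, $\lambda$ is continuous.

**3. The inequality.** If $q\le1$, then $q^2-q+K\le K$, and (B.4) follows because $\lambda$ is nondecreasing.

If $1<q\le\bar q(\tau)$, write $q=\bar q(s)$ with $s\ge\tau$. Then $h(s)=s+H(q)$. By (B.5) and log-concavity,

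$$\frac K{q^2-q+K}=h'(s)=\frac{\lambda(s)}{\lambda(s+H(q))}\ge\frac{\lambda(\tau)}{\lambda(\tau+H(q))}.\qquad∎$$

### B.3 Counting the resets

**Lemma B.3.** *Let $\mathcal N$ be the number of resets in $[0,T]$.*

*(a) We always have $\displaystyle\mathcal N\le\int_0^T(1-e^{t-S})\operatorname{tr}V(t)\,dt$.*

*(b) If $V\preceq KI$ with $K>1/4$, then $\displaystyle\mathcal N\le\frac1K\int_0^T\Lambda'(S-t)\operatorname{tr}V(t)\,dt$.*

*Proof.* In the two cases, define

$$\text{(a)}\quad\psi(q,\tau)=(1-e^{-\tau})q,\qquad\mu(\tau)=1-e^{-\tau};$$

$$\text{(b)}\quad\psi(q,\tau)=\Lambda(\tau+H(q))-\Lambda(\tau),\qquad\mu(\tau)=\Lambda'(\tau)/K.$$

For $q\ge0$ and $\tau>0$, both functions $\psi$ are $C^1$ and nonnegative, with $\psi(0,\tau)=0$ and $\psi(\bar q(\tau),\tau)=1$. We claim that

$$-\partial_\tau\psi+(q^2-q+v)\,\partial_q\psi\le\mu(\tau)\,v \tag{B.6}$$

for $0\le q\le\bar q(\tau)$ and $v\ge0$, where in case (b) we also require $v\le K$.

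In case (a), the left side equals $q\big(q/\bar q(\tau)-1\big)+\mu(\tau)v$. In case (b), it equals

$$\Lambda'(\tau)-\frac{K-v}{q^2-q+K}\,\Lambda'(\tau+H(q)),$$

which is at most $\Lambda'(\tau)v/K$ by (B.4). This proves (B.6).

Now set $\Psi(t)=\operatorname{tr}\psi(Q(t),S-t)$. Between resets, $\Psi$ is absolutely continuous and

$$\dot\Psi=-\operatorname{tr}\partial_\tau\psi(Q,S-t)+\operatorname{tr}\big(\partial_q\psi(Q,S-t)\,\dot Q\big).$$

For polynomial $\psi$, this follows from cyclicity of the trace. Its integrated form extends to our $\psi$ by polynomial approximation in $C^1\big([0,\bar q(S-T)]\times[S-T,S]\big)$.

At a fixed time, take an orthonormal eigenbasis $\xi_j$ of $Q$, with eigenvalues $q_j$. Put $v_j=\langle V\xi_j,\xi_j\rangle$. Then

$$\langle\dot Q\xi_j,\xi_j\rangle=q_j^2-q_j+v_j,\qquad\sum_jv_j=\operatorname{tr}V.$$

By (B.3) and the hypothesis on $V$, inequality (B.6) applies to every pair $(q_j,v_j)$. Summing gives $\dot\Psi\le\mu(S-t)\operatorname{tr}V$.

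Finally, $\Psi$ starts at zero, stays nonnegative, and drops by exactly $1$ at each reset. Integration proves both bounds. ∎

### B.4 Proof of Theorem 3.1

**1. The upper bound.** Suppose first that $K>1/4$. Take $S=T_{k+1}>T$. By (B.2) and Lemma B.3(b),

$$\mathcal N\le\Lambda(S)-\Lambda(S-T)<k+1.$$

So there are at most $k$ snapshots, and Lemma B.1 gives (3.1).

If $K\le1/4$, apply this argument with a gain $K'>1/4$ for which $T_1(K')>T$. Such a gain exists because $T_1(K')\to\infty$ as $K'\downarrow1/4$.

**2. The constraints of Theorem 2.4.** If $B<m/(1-e^{-T})$, choose $S>T$ with $(1-e^{-S})B<m$. Lemma B.3(a) then gives $\mathcal N<m$.

For $n$ neurons with $m=nk$ and $T<T_k$, reduce to $K>1/4$ as above and take $S=T_k$. Then (B.2) and Lemma B.3(b) give

$$\mathcal N\le n\big(\Lambda(S)-\Lambda(S-T)\big)<nk=m.$$

In both cases, Lemma B.1 applies with $\kappa$ independent of the control.

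**3. Sharpness.** Let $1\le k\le d$ and $T\ge T_k$. Use zero controls until time $T-T_k$. Then apply Lemma A.1 to the inputs in the unit ball, with the schedule (A.2) for $k$ coordinates. The resulting map $X_T$ is constant on the closed unit ball of $\mathbb R^k\times\{0\}$. By the Borsuk–Ulam theorem, no continuous map into $\mathbb R^{k-1}$ is injective on this ball. ∎
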